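# One non-bipartite pairing makes coordinated patrolling as hard as linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bucarey, Casorrán, Labbé, Ordoñez and Figueroa introduced a Stackelberg Security Game in which adjacent precincts are paired to form patrols, and proved that it is solvable in polynomial time against one attacker type. We study how far this result can be improved. If the precinct graph is bipartite, one maximum flow computation decides whether given coverage demands can be met. We show that one more edge makes this question as hard as linear programming. Every integer system of linear inequalities reduces in linear time to a zero-sum game with integer payoffs in $[-8,8]$, on a graph of maximum degree three that is bipartite after deleting one edge. These games are P-complete even if the graph is also planar. On $N$ precincts, achievable demands that are multiples of $1/8$ can require a rota of $2^{\Omega(N)}$ shifts, whereas eight shifts suffice on bipartite graphs. Finally, for $|K|\ge3$ attacker types and polynomially bounded general-sum payoffs, the Strong Exponential Time Hypothesis excludes running time $O(N^{|K|-1-\delta})$ for every $\delta>0$.

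*Keywords:* OR in Defence, Stackelberg Games, Matching Polytope, Computational Complexity

## 1. Introduction

This article concerns the border patrol game of Bucarey et al. [3], in which the defender pairs adjacent precincts and sends each pair to a target in its territory. For one attacker type, [3] computes an equilibrium by linear programming over the matching polytope. Since matching problems have fast combinatorial algorithms, one may hope to avoid general linear programming. We show that any exact algorithm for this game is already an algorithm for all linear programs of comparable size.

### 1.1. Motivational Example

Suppose that a planner prescribes how often each outpost must be watched, for instance three nights out of eight. Suppose also that the precincts form two groups, and that every allowed pairing joins one precinct from each group. The planner then faces a flow problem. If randomized patrols can meet the demands, so can a fixed rota of eight nights.

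Now allow one pairing inside a group. Each night the defender either uses this pairing or does not, and both cases are flow problems. However, the two flows must meet the demands together. We show that this interaction can encode any system of linear inequalities, and that the shortest rota can become exponentially long.

### 1.2. Problem statement

We use the model of [3] with one target per precinct. Let $G=(V,E)$ be the precinct graph and $N=|V|$. A pure defender strategy is a matching of size $m$ together with one patrolled endpoint of each matched edge. A mixed strategy induces a *coverage vector* $\mathbf c$, where $c_j$ is the probability that $j$ is patrolled.

The attacker has a random type from a set $K$. When a given type attacks $j$, the utilities of both players are affine functions of $c_j$, whose values at $0$ and $1$ are the *payoffs*. In a Strong Stackelberg Equilibrium (SSE), each type attacks a best target and breaks ties in favor of the defender, who maximizes her expected utility. This maximum is the *value* of the game.

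A *demand game* is a zero-sum game with one attacker type in which the defender's utility at $j$ is $8(c_j-d_j)$, for demands $d_j\in\{0,\frac18,\dots,1\}$. Its payoffs are integers in $[-8,8]$. Its value is nonnegative exactly when some mixed strategy has $\mathbf c\ge\mathbf d$. We call a demand game *basic* if $G$ has maximum degree three and becomes bipartite after deleting one edge.

### 1.3. Literature Review

Korzhyk, Conitzer and Parr [13] classified security games by the size of the schedules, and used matching polytopes in the tractable cases. Xu [19] proved that equilibrium computation and the defender's best response problem are equivalent under polynomial-time reductions. With an unbounded number of attacker types, computing an SSE is NP-hard [15]. For paired resources, [3] proves polynomial solvability for one type and NP-hardness in general. These results do not distinguish between polynomial running times.

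Our work is closest to the reductions from general linear programs to structured ones. Itai [11] gave such a reduction to two-commodity flow. Ding, Kyng and Zhang [8] made it nearly linear in size and stable under approximation. Related results are known for three-way transportation programs [6] and for relaxations of NP-hard problems [16]. Linear programming is P-hard [9], and intersecting a matching polytope with a box can destroy total dual integrality [7].

In our games the extra edge plays the role of a second commodity. The reductions in [8, 11] use capacities that grow with the input and do not produce planar networks, so we give a different construction. Encoding coefficients by additions and halvings is standard, see [11, 16]. So is splitting the nodes of a digraph to turn flows into matchings.

### 1.4. Contributions

Our main result represents any system of linear inequalities over the unit cube by the optimal strategies of a basic game of linear size (Lemma 3 and Theorem 1). It has four consequences.

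- Deciding whether a basic game has nonnegative value is equivalent to linear feasibility under linear-time reductions. For polynomially bounded data over the unit cube, the hardness extends to high-accuracy solutions (Theorem 2).
- The same question is P-complete for planar basic games (Theorem 3).
- Under the Strong Exponential Time Hypothesis (SETH), enumerating the attacked targets has the optimal exponent up to an additive constant, for general-sum games with polynomially bounded payoffs (Theorem 4).
- The shortest rota that meets the achievable demands of a basic game has length $2^{\Theta(N)}$ in the worst case (Theorem 5). This needs no complexity assumption.

To our knowledge, no hardness result was known for this game with a fixed number of attacker types.

### 1.5. Structure of the Article

Section 2 gives the formulations that we compare. Section 3 describes the reduction and derives the complexity results. Section 4 proves that the reduction is correct. Section 5 treats rotas, and Section 6 concludes.

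## 2. Problem Formulations

### 2.1. Formulations for bipartite and almost bipartite graphs

For adjacent precincts $u,v$, let $g_{uv}$ be the probability that they are paired and patrol $u$. Consider

$$P(G,m)=\Big\{\mathbf g\ge0:\ \sum_v(g_{uv}+g_{vu})\le1\ \ \forall u\in V,\quad \sum_{u,v}g_{uv}=m\Big\},\qquad c_u(\mathbf g)=\sum_v g_{uv}.\tag{2.1}$$

The integer points of $P(G,m)$ are the pure strategies. The next two lemmas are standard consequences of network flow theory.

**Lemma 1.** *Let $G$ be bipartite. Then $P(G,m)$ is integral, and for every positive integer $T$, each integer point of $T\cdot P(G,m)$ is a sum of $T$ pure strategies. Moreover, finding $\mathbf g\in P(G,m)$ with $\mathbf c(\mathbf g)\ge\mathbf d$ is a feasible flow problem with $O(N+|E|)$ arcs.*

*Proof.* For $u$ on the first side, add an arc of capacity 1 from the source to $u$ and an arc $(u,u')$ with lower bound $d_u$. For $v$ on the second side, add an arc $(v',v)$ with lower bound $d_v$ and an arc of capacity 1 from $v$ to the sink. An edge $uv$ gives arcs $(u',v)$ and $(u,v')$, which carry $g_{uv}$ and $g_{vu}$. The required vectors are the flows of value $m$. For $\mathbf d=0$ all data are integral, so the first two claims follow from total unimodularity [2]. □

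Hence a bipartite demand game can be tested for nonnegative value in almost linear time [4]. It can also be tested in randomized polylogarithmic parallel time, that is, in RNC [12].

**Lemma 2.** *If $G-uv$ is bipartite, the coverage vectors are exactly the vectors*

$$\mathbf c(\mathbf g')+\mathbf c(\mathbf g'')+\lambda_u\mathbf 1_u+\lambda_v\mathbf 1_v$$

*with $\lambda_u,\lambda_v\ge0$, $\lambda=\lambda_u+\lambda_v\le1$, $\mathbf g'\in(1-\lambda)P(G-uv,m)$ and $\mathbf g''\in\lambda P(G-u-v,m-1)$. Here the factors multiply the right-hand sides in (2.1).*

*Proof.* Condition on whether $uv$ is unused, patrols $u$, or patrols $v$, and apply Lemma 1 in each case. This is the disjunctive formulation of [1]. □

### 2.2. Literal systems

The *length* $L$ of an integer system $B\mathbf x\ge\mathbf b$ is its number of rows and columns plus the total bit length of its nonzero entries. We count steps on a word RAM.

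A *literal* is a function $\ell(\mathbf x)$ of the form $x_j$ or $1-x_j$. A *literal system* is

$$\mathbf x\in[0,1]^n,\qquad \sum_\ell a_{i\ell}\,\ell(\mathbf x)\ge r\qquad i=1,\dots,k,\tag{2.2}$$

where $r$ is a positive integer, the $a_{i\ell}$ are nonnegative integers, and each row has a positive coefficient. Its *size* is $\sigma=n+k+r+\sum_{i,\ell}a_{i\ell}$. The following normal form is proved in Appendix A.

**Lemma 3.** *Given an integer system $B\mathbf x\ge\mathbf b$, $\mathbf x\in[0,1]^n$, of length $L$, one can build in $O(L)$ steps a literal system of size $O(L)$ whose solution set projects onto the original one. If the entries of $B$ and $\mathbf b$ have absolute value at most $W$, a point of the cube that violates each new row by at most $\eta$ violates each original row by $O((nW)^2\eta)$.*

## 3. The Reduction

Fix a literal system. Let $h\ge1$ be the least integer with $2^{h+1}\ge n+2r$. Add unused variables until $n+r=2^{h+1}$, so that $n\ge r$. Put $\gamma=2^{-h-3}$. Then

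$$(n+r)\gamma=\tfrac14.\tag{3.1}$$

We first build a digraph $H$ in which literals are flows and rows are cuts. We then turn $H$ into a game.

### 3.1. The network

The nodes of $H$ have *levels* in $\{-h,\dots,k\}$, with one exception. Some arcs are *fixed* at a prescribed value, and the others are *free*. A *route* with *itinerary* $(i_1,\dots,i_p)$ is a directed path of free arcs whose $p$ inner nodes are new and have these levels. Its inner nodes are called *crossings*.

**Step 1 (halving chain).** For $i=-h,\dots,0$, create nodes $\mu_i,\nu_i$ of level $i$ and an arc $(\mu_i,\nu_i)$ fixed at $1/8$. Add the following routes from $\nu_i$ to $\mu_i$:

- if $i<0$, an *upper route* with itinerary $(i,i+1,i+1,i)$;
- if $i>-h$, a *lower route* with itinerary $(i,i,i-1,i-1,i,i,i-1,i-1,i,i)$.

**Step 2 (variables).** For $j=1,\dots,n$, create nodes $u_j$ of level $0$ and $v_j$ of level $k$. Add two routes from $u_j$ to $v_j$, called the *lanes* of the literals $x_j$ and $1-x_j$. Add a *return route* from $v_j$ to $u_{j+1}$, where $u_{n+1}=\mu_0$. Also add one free arc $(\nu_0,u_1)$. There are two choices of itineraries.

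- *Sparse layout.* The itinerary of lane $\ell$ starts with $0$. For each $i$ with $a_{i\ell}>0$, in increasing order, it continues with $1+a_{i\ell}$ copies of $(i-1,i)$. It ends with $k$. Return routes have itinerary $(k,0)$.
- *Planar layout.* The itinerary of lane $\ell$ starts with $0$. For $i=1,\dots,k$ it continues with $i$, followed by $a_{i\ell}$ copies of $(i,i-1,i-1,i)$. Return routes have itinerary $(k,k-1,\dots,0)$.

Both layouts have the following property.

> **(P)** For $1\le i\le k$, lane $\ell$ has exactly $1+a_{i\ell}$ arcs from a level below $i$ to a level at least $i$. If $a_{i\ell}>0$, all of them go from a crossing of level $i-1$ to a crossing of level $i$. No arc of a return route increases the level.

**Step 3 (rings).** For each level $i$, join its crossings by a directed cycle $R_i$, called a *ring*. The cyclic order is arbitrary in the sparse layout, and is given in Appendix B for the planar layout. Insert a new node $s$ of level $-h$ into $R_{-h}$, and a new node $t$ of level $k$ into $R_k$. Add a node $t'$ without a level, with arcs $(s,t')$ and $(t',s)$. All arcs of this step are fixed at $1/4$. We call $t$ and $t'$ the *sinks*.

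Every node has at most two incoming and two outgoing arcs. Since the ring arcs are fixed, a circulation is constant along each route. A second flow that uses this circulation as its capacity can nevertheless move between routes along the rings. The reduction rests on this difference.

### 3.2. The game

For each node $v$ of $H$, create precincts $v^-$ and $v^+$. Join them by an edge unless $v\in\{s,t,t'\}$. Create a precinct $s^0$ adjacent to $s^-$ and $s^+$. All these precincts have demand $0$.

Replace each arc $e=(u,v)$ by a path $u^+,e_1,e_2,e_3,e_4,v^-$, with demands

$$(d_{e_1},d_{e_2},d_{e_3},d_{e_4})=\begin{cases}(\alpha,\,1,\,1-\alpha,\,0)&\text{if $e$ is fixed at }\alpha,\\ (1,\,0,\,0,\,1)&\text{if $e$ is free.}\end{cases}\tag{3.2}$$

The number $N$ of precincts is odd, and we set $m=(N-3)/2$. A matching of this size exists. Take all existing edges $v^-v^+$, the edge $s^0s^-$, the first, third and fifth edges of the path of $(s,t')$, and the second and fourth edges of every other path.

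The maximum degree is three. Put $s^0$ and all precincts $v^+,e_2,e_4$ on one side, and the remaining precincts on the other. Only the edge $s^0s^+$ lies within a side, so the game is basic. Its value is at most $0$, because some demands equal $1$.

If $e$ is the first arc of the lane of $x_j$, we write $p(x_j)=e_2$ and $\pi_j(\mathbf c)=(c_{e_2}+c_{e_3})/\gamma$. Our main theorem is proved in Section 4.

**Theorem 1.** *Let $X$ be the solution set of a literal system of size $\sigma$. The sparse layout gives, in $O(\sigma)$ steps, a basic game with $N=O(\sigma)$. The planar layout gives a basic game on a planar graph with $N=O(\sigma+k(n+r))$. Both games have the following properties.*

*(a) For every $\mathbf x\in X$ there is a mixed strategy with $\mathbf c\ge\mathbf d$, $c_{s^0}=0$, and $c_{p(x_j)}/\gamma=\pi_j(\mathbf c)=x_j$ for all $j$.*

*(b) Let $\varepsilon\ge0$, and suppose that a mixed strategy has $c_v\ge d_v-\varepsilon$ for all $v$. Then the point $x_j=\min\{1,\pi_j(\mathbf c)\}$ violates each row of (2.2) by $O(N^3\varepsilon)$, and $\pi_j(\mathbf c)\le x_j+O(N^2\varepsilon)$.*

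*In particular, the game has value $0$ if and only if $X\ne\emptyset$. In that case $\pi$ maps the set of optimal coverage vectors onto $X$.*

### 3.3. Complexity Results

**Theorem 2.** *(a) Feasibility of an integer system $B\mathbf x\ge\mathbf b$, $\mathbf x\ge0$, of length $L$ reduces in $O(L)$ steps to deciding whether a basic game with $O(L)$ precincts has nonnegative value. Conversely, this question for a basic game reduces in $O(N)$ steps to a system of length $O(N)$.*

*(b) Let $\beta\ge1$. Suppose that, in every basic game, the coverage vector of a strategy within $\varepsilon$ of optimal can be found in time $N^\beta\operatorname{polylog}(N/\varepsilon)$. Then every feasible integer system $B\mathbf x\ge\mathbf b$, $\mathbf x\in[0,1]^n$, with entries bounded by a polynomial in $L$ can be solved up to violation $\eta$ in time $L^\beta\operatorname{polylog}(L/\eta)$.*

*Proof.* (a) Each subdeterminant of $(B,\mathbf b)$ has absolute value at most the product of $1+|a|$ over all entries $a$, and hence at most $2^L$. By Cramer's rule, a feasible system has a solution in $[0,2^L]^n$. It is therefore feasible exactly when

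$$B\mathbf x'\ge\tau_L\mathbf b,\qquad \tau_0=1,\qquad 2\tau_i=\tau_{i-1}\quad(i=1,\dots,L)$$

has a solution with all variables in $[0,1]$. This system has length $O(L)$, and we apply Lemma 3 and Theorem 1. The converse follows from Lemma 2, with the exceptional edge given as part of the game.

(b) Apply Lemma 3 and Theorem 1 directly. The game has value $0$, so a strategy within $\varepsilon$ of optimal has $c_v\ge d_v-\varepsilon$ for all $v$. The two reductions multiply the error by a polynomial in $L$. It suffices to take $\varepsilon=\eta/L^{O(1)}$. □

**Theorem 3.** *Deciding whether a basic game on a planar graph has nonnegative value is P-complete under logarithmic-space reductions. On the same graphs, with one attacker type and general-sum integer payoffs in $[-8,8]$, it is P-hard to distinguish value at least $1$ from value at most $-1$.*

*Proof.* Membership in P follows from Lemma 2. Evaluating a circuit of NAND gates is P-complete [14]. As in [9], we describe the gates by inequalities. A gate with inputs $x,x'$ and output $y$ gives

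$$y+x\ge1,\qquad y+x'\ge1,\qquad (1-y)+(1-x)+(1-x')\ge1.$$

Fix each input by a row $\ell\ge1$, and require that the output is at least $1$. By induction along the circuit, every variable equals its Boolean value. Thus this literal system is feasible exactly when the circuit outputs $1$. Its planar layout, including the ring orders, can be generated with a constant number of counters. The first claim follows from Theorem 1.

For the second claim, keep the attacker's utility $8(d_j-c_j)$. Give the defender utility $c_j+1$ at $j=s^0$ and $c_j-2$ elsewhere. Since $d_{s^0}=0$ and some demand equals $1$, the target $s^0$ is a best response exactly when $c_{s^0}=0$ and $\mathbf c\ge\mathbf d$. By Theorem 1, the value is $1$ if the system is feasible, and at most $-1$ otherwise. □

The defender's best response to target weights written in unary is a weighted matching problem in RNC [12]. So, unless P $\subseteq$ RNC, there is no efficient parallel reduction from equilibria to such best responses, in contrast with the polynomial-time equivalence in [19].

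We now consider several attacker types. Fixing the target of each type leaves a linear program [5], which is solvable in polynomial time by the argument of [3, Theorem 1]. For polynomially bounded payoffs and fixed $|K|$, this takes time $N^{|K|+O(1)}$.

**Theorem 4.** *Assume SETH, and fix $|K|\ge3$ and $\delta>0$. No algorithm computes the value in time $O(N^{|K|-1-\delta})$. This holds for equally likely types and polynomially bounded general-sum integer payoffs, on graphs of maximum degree three that are bipartite after deleting one edge.*

*Proof.* Put $q=|K|-1$. In the $q$-Orthogonal Vectors problem we are given vectors $\mathbf v_{ia}\in\{0,1\}^{\lceil\log^2n\rceil}$ for $1\le i\le q$ and $1\le a\le n$. We must choose $a_1,\dots,a_q$ so that no coordinate equals $1$ in all the $\mathbf v_{ia_i}$. Under SETH, this has no $O(n^{q-\delta})$ algorithm for any $\delta>0$ [17, 18].

We use the standard device of placing the choices on a parabola. Consider variables in $[0,1]$ with

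$$\sum_a\lambda_{ia}=1,\qquad \sum_{i,a}\lambda_{ia}\mathbf v_{ia}\le(q-1)\mathbf 1,$$

$$y_i=\sum_a\frac an\lambda_{ia},\qquad y_{ia}=y_i,\qquad q(1-w)=\sum_{i,a}\frac{a^2}{n^2}\lambda_{ia}.$$

After clearing denominators, Lemma 3 and Theorem 1 give a graph and demands with $N=O(n\log^2n)$.

Type $i\in\{1,\dots,q\}$ *owns* the targets $p(y_{ia})$, and type $0$ owns $p(w)$. A type has utility $-c_j$ at its own targets and $\Lambda(d_j-c_j)-1$ elsewhere, where $\Lambda$ is a large power of $n$. Against a type that attacks its own target $j$, the defender receives

$$\frac{2a}{n}\cdot\frac{c_j}{\gamma}-\frac{a^2}{n^2}\quad\text{if }j=p(y_{ia}),\qquad\qquad q\Big(\frac{c_j}{\gamma}-1\Big)\quad\text{if }j=p(w).$$

For any other attack she receives $c_j-2-q^2/\gamma$. Scaling by $8n^2$ makes all payoffs polynomially bounded integers. We claim that, for large $n$, the value is nonnegative exactly when an orthogonal choice exists.

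Given such a choice, put $\lambda_{ia_i}=1$ and use Theorem 1(a). The targets owned by a type have equal coverage, and all of them are best responses. If type $i$ attacks $p(y_{ia_i})$ and type $0$ attacks $p(w)$, the defender's utilities sum to $0$.

Conversely, suppose that they sum to at least $0$. Each is at most $q/\gamma$, so every type attacks one of its own targets. The best response condition then gives $c_j\ge d_j-1/\Lambda$ for all $j$, since owned targets have demand $0$. For suitable $\Lambda$, Theorem 1(b) and Lemma 3 give a solution of the system above with all errors at most $n^{-3}$.

Normalize each $\lambda_i$ to a probability distribution, and let $V_i$ be the variance of $a/n$ under it. Since $2\theta y-\theta^2\le y^2$, we obtain

$$0\le\sum_iy_i^2+q(w-1)+O(n^{-3})=-\sum_iV_i+O(n^{-3}).$$

On the other hand, $V_i\ge(1-\sum_a\lambda_{ia}^2)/(2n^2)\ge(1-\max_a\lambda_{ia})/(2n^2)$. Hence each $\lambda_i$ has mass $1-O(1/n)$ on some $a_i$. A coordinate equal to $1$ in all the $\mathbf v_{ia_i}$ would violate its constraint by $1-O(1/n)$. So this choice is orthogonal. □

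## 4. Problem Equivalence

We first relate mixed strategies to circulations in $H$, and then prove Theorem 1. Write $\delta^+(S)$ and $\delta^-(S)$ for the arcs leaving and entering a node set $S$. Call $S$ a *source set* if it contains $s$ and neither sink. A circulation $f\ge0$ is *admissible* if it has the prescribed values on the fixed arcs and

$$f(\delta^+(S))\ge\tfrac12\qquad\text{for every source set }S.\tag{4.1}$$

**Lemma 4.** *Let $f$ be admissible, with $f(\delta^+(v))\le\frac12$ at every node. Then some mixed strategy has $\mathbf c\ge\mathbf d$ and $c_{s^0}=0$, and has $c_{e_2}=f_e$ and $c_{e_3}=0$ for every free arc $e$.*

*Proof.* By the max-flow min-cut theorem, there is a flow $f'\le f$ of value $1/2$ from $s$ to the sinks. The arcs leaving $s$ have total capacity $1/2$, as do the arcs entering the sinks. Hence $f'$ saturates these arcs, and vanishes on the arcs that enter $s$ or leave a sink. Consequently $f-f'$ is a flow of value $1/2$ from the sinks to $s$.

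For $\varphi=2f'$ and for $\varphi=2(f-f')$, define a vector on $E$ as follows.

- The five edges of the path of $e$ receive $\varphi_e,\ 1-\varphi_e,\ \varphi_e,\ 1-\varphi_e,\ \varphi_e$.
- An edge $v^-v^+$ receives $1-\varphi(\delta^+(v))$.
- The edges $s^0s^-$ and $s^0s^+$ receive $1$ and $0$ in the first case, and $0$ and $1$ in the second.

Both vectors are nonnegative. The degrees of the four precincts $t^\pm,t'^\pm$ sum to $1$, and every other precinct has degree $1$. So the entries sum to $(N-3)/2=m$. Each vector omits one edge at $s^0$ and therefore has bipartite support. By Lemma 1, each is a mixture of matchings of size $m$, and so is their average. In this average, the path of $e$ has edge probabilities $f_e,1-f_e,f_e,1-f_e,f_e$.

It remains to choose the patrolled endpoints. On a fixed arc, the first edge patrols $e_1$, the second and third patrol $e_2$, and the fourth patrols $e_3$. On a free arc, the first two edges patrol $e_1$, the third patrols $e_2$, and the last two patrol $e_4$. Every other edge patrols an endpoint different from $s^0$. Comparison with (3.2) gives the claims. □

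**Lemma 5.** *Suppose that a mixed strategy has $c_v\ge d_v-\varepsilon$ for all $v$. Let $f_e$ be the probability that the first edge of the path of $e$ is used. Then, with absolute constants:*

1. *$f$ has the prescribed value on each fixed arc and is conserved at each node, up to $O(\varepsilon)$;*
2. *$c_{e_2}+c_{e_3}=f_e+O(\varepsilon)$ on each free arc;*
3. *(4.1) holds up to $O(N\varepsilon)$.*

*Proof.* Let $z$ denote the edge probabilities, and let $\rho_v$ be the probability that $v$ is unpaired. Then $\sum_v\rho_v=N-2m=3$. If $d_v=1$, then $\rho_v\le\varepsilon$, and a pair containing $v$ patrols its other endpoint with probability at most $\varepsilon$.

Let $e=(u,v)$ be fixed at $\alpha$. Since $d_{e_2}=1$, the demands at $e_1$ and $e_3$ give

$$z_{u^+e_1}\ge\alpha-2\varepsilon,\qquad z_{e_3e_4}\ge1-\alpha-2\varepsilon.$$

Therefore $z_{e_4v^-}$ and $z_{e_2e_3}$ are at most $\alpha+2\varepsilon$. It follows that $z_{e_1e_2}\ge1-\alpha-3\varepsilon$ and $z_{u^+e_1}\le\alpha+3\varepsilon$. In particular $f_e=\alpha+O(\varepsilon)$.

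Each of the four precincts $t^\pm,t'^\pm$ has a single edge, which is an end of a path fixed at $1/4$. Each is thus unpaired with probability at least $3/4-3\varepsilon$. The values $\rho_v$ of all other precincts therefore sum to at most $12\varepsilon$.

Consequently, the edge probabilities on every path alternate between $f_e$ and $1-f_e$ up to $O(\varepsilon)$. Comparing the degrees of $v^-$ and $v^+$ gives conservation at $v\notin\{s,t,t'\}$. At $s,t,t'$ it holds because all incident arcs are fixed. This proves claim 1. Claim 2 follows from $z_{e_2e_3}=f_e+O(\varepsilon)$ and $d_{e_1}=d_{e_4}=1$.

For a source set $S$, let $U$ consist of $s^0$, the precincts $v^\pm$ with $v\in S$, and the inner precincts of the arcs with both ends in $S$. Since $|U|$ is odd, every matching leaves a precinct of $U$ unpaired or uses an edge leaving $U$. This is the blossom inequality [10]. It gives

$$f(\delta^+(S))+f(\delta^-(S))\ge1-O(N\varepsilon).$$

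By claim 1, the two terms on the left differ by $O(N\varepsilon)$. Claim 3 follows. □

*Proof of Theorem 1.* The size bounds follow by counting crossings. Planarity is proved in Appendix B.

(a) Let $\mathbf x\in X$, and put $\gamma_i=2^{-i}\gamma$ for $-h\le i\le0$, so that $\gamma_{-h}=1/8$. Send $\gamma_i$ along the upper route of level $i$, and $1/8-\gamma_i$ along its lower route. Send $\gamma\,\ell(\mathbf x)$ along lane $\ell$, and $\gamma$ along $(\nu_0,u_1)$ and each return route. Together with the fixed values, this is a circulation $f$ with outflow at most $1/2$ at every node. By Lemma 4 it suffices to check (4.1).

Let $S$ be a source set. The arc $(s,t')$ contributes $1/4$. If $S$ splits a ring, then an arc of that ring contributes another $1/4$. Otherwise each ring lies inside or outside $S$, with $R_{-h}$ inside and $R_k$ outside. There are two cases.

If $R_0$ is outside, choose $i\le0$ with $R_{i-1}$ inside and $R_i$ outside. One arc of the upper route of level $i-1$ and two arcs of the lower route of level $i$ leave $S$. They carry $\gamma_{i-1}+2(1/8-\gamma_i)=1/4$.

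If $R_0$ is inside, choose $i\ge1$ with $R_{i-1}$ inside and $R_i$ outside. Lane $\ell$ leaves $S$ at least $1+a_{i\ell}$ times. For $a_{i\ell}>0$ this follows from (P), and for $a_{i\ell}=0$ it holds because the lane runs from $R_0$ to $R_k$. By (2.2) and (3.1), the lanes contribute at least

$$\gamma\sum_\ell(1+a_{i\ell})\,\ell(\mathbf x)\ge\gamma(n+r)=\tfrac14.$$

(b) Take $f$ from Lemma 5. Both ring arcs at a crossing carry $1/4+O(\varepsilon)$, so the two route arcs there differ by $O(\varepsilon)$. Hence $f$ is constant along each route up to $O(N\varepsilon)$.

Let $f_\ell$ be the flow on the first arc of lane $\ell$. For $i<0$, let $\tilde\gamma_i$ be the flow on the first arc of the upper route of level $i$. Let $\tilde\gamma_0$ be the flow on $(\nu_0,u_1)$. Then $\tilde\gamma_{-h}=1/8+O(\varepsilon)$, and the lower route of level $i$ carries $1/8-\tilde\gamma_i+O(\varepsilon)$. Following the routes of Step 2 in order accumulates an error $O(\varepsilon)$ per node, so

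$$f_{x_j}+f_{1-x_j}=\tilde\gamma_0+O(N\varepsilon)\qquad j=1,\dots,n.\tag{4.2}$$

For $-h<i\le k$, let $S_i$ be the source set of all nodes of level below $i$. For $i\le0$, the arcs leaving $S_i$ are $(s,t')$ and the three arcs identified in part (a). Lemma 5 gives

$$\tilde\gamma_{i-1}+2\big(\tfrac18-\tilde\gamma_i\big)\ge\tfrac14-O(N\varepsilon),$$

that is, $\tilde\gamma_i\le\tilde\gamma_{i-1}/2+O(N\varepsilon)$. The errors form a geometric series, and we obtain

$$\tilde\gamma_0\le\gamma+O(N\varepsilon).\tag{4.3}$$

For $i\ge1$, the arcs leaving $S_i$ are $(s,t')$ and the lane arcs counted in (P). There are at most $N$ of them, so

$$\sum_\ell(1+a_{i\ell})f_\ell\ge\tfrac14-O(N^2\varepsilon).$$

Subtracting (4.2) for all $j$, and using (4.3) and (3.1), yields

$$\sum_\ell a_{i\ell}f_\ell\ge r\gamma-O(N^2\varepsilon).\tag{4.4}$$

By Lemma 5, $\gamma\pi_j(\mathbf c)=f_{x_j}+O(\varepsilon)$. With (4.2) and (4.3), this gives $\gamma\pi_j(\mathbf c)\le\gamma x_j+O(N\varepsilon)$, and $\gamma\,\ell(\mathbf x)\ge f_\ell-O(N\varepsilon)$ for every literal. Substitute the latter bound in (4.4), using $\sum_\ell a_{i\ell}\le N$. Since $1/\gamma=4(n+r)\le8n=O(N)$, dividing by $\gamma$ proves both claims in (b).

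The last statement of the theorem follows from (a) and from (b) with $\varepsilon=0$. □

## 5. Sampling a strategy

A *rota* of length $T$ is a list of $T$ pure strategies, with repetitions allowed. It *meets the demands* if a uniformly sampled entry gives $\mathbf c\ge\mathbf d$. The exact sampling method of [3] produces a distribution with small support. The next result shows that its probabilities may have to be exponentially small.

**Theorem 5.** *Consider demand games in which some mixed strategy has $\mathbf c\ge\mathbf d$.*

*(a) If $G$ is bipartite, a rota of length $8$ meets the demands.*

*(b) If the game is basic, a rota of length $2^{O(N)}$ meets the demands.*

*(c) There are arbitrarily large basic games of value $0$ in which every optimal strategy gives some pure strategy a positive probability of at most $2^{-\Omega(N)}$. In these games, every rota that meets the demands has length $2^{\Omega(N)}$. On planar graphs the same holds with $\sqrt N$ in place of $N$.*

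*Proof.* (a) After scaling by $8$, the flow problem of Lemma 1 has integer data and hence an integer solution. This solution is a sum of eight pure strategies.

(b) Take a vertex of the system in Lemma 2 with the constraints $\mathbf c\ge\mathbf d$. There are $O(N)$ variables. The columns of $\lambda_u,\lambda_v$ have norm $O(N)$, and all other columns have bounded norm. By Cramer's rule and Hadamard's inequality, the coordinates have a common denominator $T=2^{O(N)}$. Decompose $T\mathbf g'$ and $T\mathbf g''$ by Lemma 1. Add the pair $uv$ to the $T\lambda$ strategies of the second decomposition, patrolling $u$ in $T\lambda_u$ of them and $v$ in the others.

(c) Apply Lemma 3 and Theorem 1 to the system $x_0=1$, $2x_i=x_{i-1}$ for $i=1,\dots,n$. We get $N=O(n)$, or $N=O(n^2)$ in the planar layout. In every optimal strategy, the two precincts that define $\pi_n$ have total coverage $\gamma2^{-n}$. So some pure strategy in the support patrols one of them, and its probability is at most $2^{-n}$. In a rota of length $T$, every positive probability is at least $1/T$. □

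## 6. Conclusions

With one attacker type, meeting coverage demands is a flow problem on bipartite precinct graphs. One further pairing makes it equivalent to linear feasibility, even with bounded degrees and bounded payoffs. An almost linear exact algorithm for the game of [3] would therefore give one for all systems of linear inequalities. An efficient parallel algorithm, even for planar maps, would give one for every problem in P.

Our zero-sum lower bounds concern exact or high-accuracy solutions, and they do not exclude fast methods of moderate accuracy. The planar layout can have quadratic size, so Theorem 2 is not claimed for planar graphs. It remains open whether the game on arbitrary precinct graphs reduces back to linear programming in nearly linear time, and what the exact exponent is for a fixed number of attacker types.

## Appendix A. Proof of Lemma 3

Introduce a variable $o$ with the row $2o\ge2$. The literals $o$ and $1-o$ serve as the constants $1$ and $0$. A new variable $y$ is forced to be the average of two literals $\ell,\ell'$ by the rows

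$$2y+(1-\ell)+(1-\ell')\ge2,\qquad 2(1-y)+\ell+\ell'\ge2.$$

The comparison $y\ge y'$ is the row $y+(1-y')+o\ge2$.

We may assume that $B$ has no zero row. Write an original row as $\sum_\ell a_\ell\,\ell\ge b'$ with positive integers $a_\ell$, and discard it if $b'\le0$. Let $\kappa$ be the least integer with $2^\kappa>\max\{b',\sum_\ell a_\ell\}$. Expand the coefficients in binary, so that the left side is a sum of terms $2^i\ell$.

For $i=0,\dots,\kappa-1$, pair up the terms of weight $2^i$, adding the term $2^i(1-o)$ if their number is odd. Replace each pair by its average, with weight $2^{i+1}$. Each stage preserves the sum and rounds the total weight up to a multiple of $2^{i+1}$. Hence a single term $2^\kappa y$ remains. Treat $b'o$ in the same way to obtain $2^\kappa y'$, and impose $y\ge y'$.

Every average removes one term, and at most $\kappa$ terms are added on each side. The number of new rows and variables is therefore linear in the bit length of the original row. This gives a literal system of size $O(L)$ with $r=2$.

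If the new rows are violated by at most $\eta$, each constant and each averaging step has error at most $\eta/2$. Then $y$ and $y'$ have error $O(\kappa\eta)$. The original row is violated by $O(\kappa2^\kappa\eta)=O((nW)^2\eta)$. □

## Appendix B. The planar drawing

We draw $H$ on a vertical cylinder, which embeds in the plane. The ring $R_i$ is the horizontal circle at height $i$, and it visits its nodes from left to right. Each route passes transversally through the rings listed in its itinerary, and turns just beyond a ring when a level is repeated.

Give the routes of Step 2 disjoint vertical strips, in this order: lane $x_1$, lane $1-x_1$, the first return route, lane $x_2$, and so on. Inside its strip, each route moves steadily to the right while going up and down, so it does not cross itself. Place $u_j$ just below $R_0$ and $v_j$ just above $R_k$. Draw $(\mu_0,\nu_0)$ as a short upward segment just below $R_0$, to the left of these strips. The last return route reaches $\mu_0$ by passing underneath all the $u_j$.

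For $i<0$, draw $(\mu_i,\nu_i)$ in the same way just below $R_i$, in a strip of its own. The upper route is a loop to its right, which rises through $R_i$ and $R_{i+1}$ and descends again.

For $-h<i\le0$, the lower route lies to the left of $(\mu_i,\nu_i)$. Together with that arc, it bounds a comb whose back lies just above $R_i$ and whose three teeth point down. The two left teeth end just below $R_{i-1}$. The right tooth ends just below $R_i$ and has $(\mu_i,\nu_i)$ on its right side. Starting from $\nu_i$, this boundary meets the rings in the order $(i,i,i-1,i-1,i,i,i-1,i-1,i,i)$, as required.

Placing $s$ and $t$ anywhere on their rings completes a plane drawing of $H-t'$. Each node is a transversal crossing or has degree at most three, so its incoming arcs are consecutive around it. Splitting $v$ into $v^-$ and $v^+$ therefore preserves planarity, as do the subdivisions and the omission of $t^-t^+$. The two arcs at $t'$ become pendant paths. Hence $G$ is planar. □
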